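# LOCAL MINIMIZERS OF THE CONDITION NUMBER OF AN OVERSAMPLED TRIGONOMETRIC GRAM MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of the Gram matrix of $n$ basis functions at $\ell$ equally weighted nodes is a nonconvex, nonsmooth function of the nodes. We ask whether taking many nodes forces all of its local minimizers to be global. For the trigonometric basis on the circle we prove that it does: there is an absolute constant $C_0$, which we do not compute, such that for $\ell\ge C_0n$ every local minimizer has condition number 1. For the same basis, every local maximizer of the smallest eigenvalue is global when $\ell\ge n$, and every local minimizer of the largest eigenvalue is global when $\ell\ge 2n-2$. Nodes may coincide, and the extreme eigenvalues may be multiple. For the monomial basis on $[-1,1]$ the answer is negative already for $n=3$.

**Key words:** Condition number, Gram matrix, Vandermonde matrix, Toeplitz matrix, oversampling, local minimizer, tight frame.

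## 1. Introduction

Let $\ell\ge n\ge2$, let $\mathbb T=\mathbb R/n\mathbb Z$ be the circle of length $n$, and put $z(t)=e^{2\pi it/n}$. For nodes $x=(x_1,\dots,x_\ell)\in\mathbb T^\ell$ define

$$V(x)=\big(n^{-1/2}z(x_j)^k\big)_{1\le j\le \ell,\ 0\le k\le n-1},\qquad A(x)=V(x)^*V(x).$$

The Gram matrix $A(x)$ is Toeplitz and has trace $\ell$. For odd $n$ it is unitarily similar to the Gram matrix of the real orthonormal basis of sines and cosines. We write $\lambda_1\ge\dots\ge\lambda_n$ for its eigenvalues and $\kappa=\lambda_1/\lambda_n\in[1,\infty]$ for its condition number, and consider the problem

$$\text{minimize }\ \kappa(A(x))\qquad\text{subject to }\ x\in\mathbb T^\ell. \tag{1.1}$$

Equally spaced nodes give $A(x)=(\ell/n)I$. Hence this equation characterizes the global minimizers of $\kappa$ and of $\lambda_1$, and the global maximizers of $\lambda_n$.

Chen, Womersley and Ye [2] studied problems of this type for general bases and gave a smoothing method whose accumulation points are Clarke stationary. In their experiments on $[-1,1]$, the outcome depended on the basis. With Chebyshev polynomials, runs from several starting points reached $\kappa=1$. With 11 monomials and 21 nodes, the nodes merged into 11 points, and different starts led to different local minima. This raises the following question.

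*Is every local minimizer of the condition number global, once there are enough nodes?*

The difficulty is the merging of nodes. If $x$ contains $2n-1$ distinct points, then the derivative of $A$ at $x$ maps onto the traceless Hermitian Toeplitz matrices, and the pseudoconvexity of $\kappa$ [6] settles the matter. However, a large $\ell$ does not guarantee many distinct points.

For frames of arbitrary unit vectors much is known. Benedetto and Fickus [1] proved that all local minimizers of the frame potential are global. This was extended to convex potentials in [7] and to convex functions of the spectrum in [8]. Those proofs move each vector freely on a sphere, whereas each row of $V(x)$ is confined to a curve. For Fourier sampling with a data-dependent objective, Gossard, de Gournay and Weiss [4] found combinatorially many local minimizers. In experimental design, Ye and Zhou [12] minimized $\kappa$ for monomials with free weights and obtained optimal designs with $n$ support points. Shi, Toh, Tong and Wong [10] proved that the limit points of an ascent flow for $\lambda_n$ are stationary. We know of no earlier result that excludes nonglobal local minimizers of (1.1).

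In section 2 we derive optimality conditions which allow repeated nodes to split, and turn them into a pointwise identity. In section 3 we deduce that all local maximizers of $\lambda_n$ are global, and that all local minimizers of $\lambda_1$ are global if $\ell\ge2n-2$.

In section 4 we prove the main result, Theorem 4.6: **there is an absolute constant $C_0$ such that every local minimizer of (1.1) is global if $\ell\ge C_0n$.** Since $\kappa=\infty$ for $\ell<n$, this number of nodes is within a constant factor of the least possible.

In section 5 we show that the theorem fails for Clarke stationary points, and that it fails for the monomial basis, however large $\ell$ is.

The following notation is used throughout. Let $m$ be Lebesgue measure on $\mathbb T$, write $\sigma(H)=\int H\,d\sigma$, and let $|t|$ be the distance from $t\in\mathbb T$ to $0$. Put

$$\mathcal P=\operatorname{span}\{z^k:0\le k<n\},\qquad \mathcal T=\operatorname{span}\{z^k:|k|<n\}.$$

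Elements of $\mathcal P$ may be vector valued, and $\|p\|^2=m(|p|^2)$. Given $x$, let $\mu=\sum_j\delta_{x_j}$, $N_u=\mu(\{u\})$, $\Lambda=\lambda_1(A(x))$ and $\lambda=\lambda_n(A(x))$. We identify eigenvectors with polynomials through the orthonormal basis $n^{-1/2}z^k$. For $p\in\mathcal P$,

$$\lambda\|p\|^2\le\mu(|p|^2)\le\Lambda\|p\|^2,\qquad |p(t)|\le\|p\|,\qquad \|p'\|\le2\pi\|p\|. \tag{1.2}$$

The Cauchy–Schwarz inequality also gives

$$|p(t)|^2\le(1-1/n)\|p\|^2\quad\text{if }\deg p\le n-2. \tag{1.3}$$

Finally, let

$$c(t)=\frac\pi n\cot\frac{\pi t}n,\qquad K(t)=-c'(t)=\frac{\pi^2}{n^2\sin^2(\pi t/n)},\qquad \sigma[y]=\int K(t-y)\,d\sigma(t).$$

The function $\zeta=nz/(2\pi)$ satisfies $|\zeta'|=1$ and $|\zeta(t)-\zeta(y)|^{-2}=K(t-y)$.

## 2. Optimality conditions

In this section $(\alpha,\beta)$ is one of $(1,1)$, $(1,0)$, $(0,1)$, and $x$ is a local minimizer of $\alpha\log\lambda_1-\beta\log\lambda_n$ with $\Lambda>\lambda$. If $\beta=1$, then $\lambda>0$, because configurations of distinct nodes are dense.

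### 2.1. Moving and splitting nodes

**PROPOSITION 2.1.** *There are vector valued $f,g\in\mathcal P$, with components in the eigenspaces of $\Lambda$ and $\lambda$ respectively, such that $F=|f|^2$, $G=|g|^2$ and $Q=F-G$ satisfy $\mu(F)=\alpha$, $\mu(G)=\beta$ and*

$$Q'(u)=0\ \text{ if }N_u\ge1,\qquad Q''(u)\ge0\ \text{ if }N_u\ge2. \tag{2.1}$$

*Proof.* Let $\mathcal Q$ be the set of all such differences $F-G$, without condition (2.1). It is compact and convex.

The directional derivative of $\lambda_1$ in a Hermitian direction $B$ is $\max\operatorname{tr}(UB)$, where $U$ ranges over the positive semidefinite matrices of trace one whose range lies in the eigenspace of $\lambda_1$; see [9]. For $\lambda_n$ the corresponding formula has a minimum.

For each distinct node $u$ choose $a_u\in[-1,1]$ and $b_u\in[0,1]$, with $b_u=0$ if $N_u=1$. For small $s>0$, translate every copy of $u$ by $sa_u/N_u$. If $N_u\ge2$, displace two of the copies further by $\pm\sqrt{sb_u}$. For $H\in\mathcal T$, this changes $\mu(H)$ by

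$$s\sum_u\big(a_uH'(u)+b_uH''(u)\big)+o(s).$$

Local minimality therefore gives

$$\max_{Q\in\mathcal Q}\sum_u\big(a_uQ'(u)+b_uQ''(u)\big)\ge0.$$

By the minimax theorem, a single $Q$ makes the sum nonnegative for all $(a,b)$. This is (2.1). $\square$

### 2.2. A pointwise identity

By Carathéodory's theorem [5, §4.1], a singular positive semidefinite Toeplitz matrix is the moment matrix of a finitely supported positive measure on the circle. Applying it to $\Lambda I-A(x)$ and $A(x)-\lambda I$, we obtain nonzero measures $\nu_+$ and $\nu_-$ with

$$\mu+\nu_+=\Lambda m,\qquad \mu-\nu_-=\lambda m\qquad\text{on }\mathcal T. \tag{2.2}$$

Let $Y_\pm$ be their sets of atoms, let $Y$ be the disjoint union of $Y_+$ and $Y_-$, and let $w_y>0$ be the mass of $y\in Y$. By (2.2), $f$ vanishes on $Y_+$ and $g$ vanishes on $Y_-$. We can thus define polynomials of degree at most $n-2$ by

$$h_y=\frac f{\zeta-\zeta(y)}\quad(y\in Y_+),\qquad h_y=\frac g{\zeta-\zeta(y)}\quad(y\in Y_-).$$

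Put

$$Z_\pm=\sum_{y\in Y_\pm}w_y|h_y|^2,\qquad E_\pm=\sum_{y\in Y_\pm}w_y|h_y(y)|^2,$$

and let $Z=Z_++Z_-$ and $E=E_++E_-$. Away from the atoms, $Z_+(t)=F(t)\nu_+[t]$ and $Z_-(t)=G(t)\nu_-[t]$. Also $E_+=\nu_+(|f'|^2)$ and $E_-=\nu_-(|g'|^2)$. Removable singularities are always filled in by continuity.

**PROPOSITION 2.2.**

(i) *If $y$ is not a node, then*

$$(Q\mu)[y]-Q(y)\mu[y]=Z(y). \tag{2.3}$$

(ii) *If $u$ is a node, then*

$$\sum_{v\ne u}N_v\big(Q(v)-Q(u)\big)K(v-u)-\tfrac12N_uQ''(u)=Z(u). \tag{2.4}$$

(iii) *We have*

$$\mu(Z)\le E. \tag{2.5}$$

(iv) *At the atoms,*

$$\begin{aligned}\mu\big(F'c(\cdot-y)\big)&=2\mu(|h_y|^2)-\Lambda\|h_y\|^2&&(y\in Y_+),\\ \mu\big(G'c(\cdot-y)\big)&=2\mu(|h_y|^2)-\lambda\|h_y\|^2&&(y\in Y_-).\end{aligned} \tag{2.6}$$

*Proof.* If $H\in\mathcal T$, then $(H-H(y))c(\cdot-y)\in\mathcal T$. Its derivative

$$H'c(\cdot-y)-(H-H(y))K(\cdot-y) \tag{2.7}$$

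has mean zero, so both $\mu+\nu_+$ and $\mu-\nu_-$ annihilate it.

(i) Let $y$ be neither a node nor an atom. Since $F=F'=0$ on $Y_+$ and $G=G'=0$ on $Y_-$, we obtain

$$\begin{aligned}\mu\big(F'c(\cdot-y)\big)&=(F\mu)[y]-F(y)\mu[y]-Z_+(y),\\ \mu\big(G'c(\cdot-y)\big)&=(G\mu)[y]-G(y)\mu[y]+Z_-(y).\end{aligned}$$

The left sides agree by (2.1). This proves (2.3), which extends by continuity to atoms that are not nodes.

(ii) Let $y\to u$ in (2.3) and use $Q'(u)=0$.

(iii) Multiply (2.4) by $N_u$ and sum over $u$. The double sum vanishes by antisymmetry. By (2.1) and (2.2),

$$\mu(Z)=-\tfrac12\sum_uN_u^2Q''(u)\le-\tfrac12\mu(Q'')=\tfrac12\nu_+(F'')+\tfrac12\nu_-(G'')=E.$$

(iv) For $y\in Y_-$ and $H=G$, the function (2.7) is $G'c(\cdot-y)-|h_y|^2$. It equals $|h_y(y)|^2$ at $y$ and vanishes on the rest of $Y_-$. Hence its $\mu$-integral is $w_y|h_y(y)|^2$. On the other hand, (2.2) gives

$$\mu(|h_y|^2)=\lambda\|h_y\|^2+w_y|h_y(y)|^2. \tag{2.8}$$

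Eliminating $w_y|h_y(y)|^2$ proves the second formula. The first is obtained in the same way, with $-w_y$ in place of $w_y$. $\square$

**Remark 2.1.** For distinct nodes, the summation in (iii) amounts to testing stationarity with the velocities $\sum_{k\ne j}c(x_j-x_k)$. This is the drift in Dyson's Coulomb gas model on the circle [3].

## 3. Results with explicit thresholds

Three consequences of Proposition 2.2 need no further estimates.

**THEOREM 3.1.** *For $\ell\ge n$, every local maximizer of $\lambda_n(A(x))$ is global.*

*Proof.* Otherwise section 2 applies with $F=0$ and $\mu(G)=1$. If some $y\in Y_-$ were not a node, then (2.3) would give $Z(y)=-(G\mu)[y]<0$. Thus every $y\in Y_-$ is a node. There is also a node at which $G>0$. It differs from $y$, and $h_y$ does not vanish there. Hence $\mu(|h_y|^2)>|h_y(y)|^2$ for every $y\in Y_-$, contradicting (2.5). $\square$

**THEOREM 3.2.** *For $\ell\ge2n-2$, every local minimizer of $\lambda_1(A(x))$ is global.*

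*Proof.* Otherwise section 2 applies with $G=0$ and $\mu(F)=1$. Let $y$ maximize $F$ on $\mathbb T$, and put $H=(F(y)-F)K(\cdot-y)$. This is a nonnegative trigonometric polynomial of degree at most $n-2$. It is nonzero because $F$ vanishes on $Y_+$. We have $H(y)=-F''(y)/2$ and $Z(y)=\nu_+(H)$. Whether or not $y$ is a node, (2.3) and (2.4) give

$$2N_yH(y)=(\mu+\nu_+)(H)=\Lambda m(H)>0.$$

So $y$ is a node with $F''(y)<0$, and $N_y=1$ by (2.1). The Fejér–Riesz theorem and (1.3) give $H(y)\le(1-1/n)m(H)$. Thus $\ell/n<\Lambda\le2(1-1/n)$, a contradiction. $\square$

**THEOREM 3.3.** *For $\ell\ge n$, every nonglobal local minimizer of (1.1) satisfies $\lambda\le1-1/n$.*

*Proof.* By (1.2), (2.5) and (1.3),

$$\lambda m(Z)\le\mu(Z)\le E\le(1-1/n)m(Z),$$

and $m(Z)>0$. $\square$

## 4. The condition number at constant oversampling

In this section $x$ is a nonglobal local minimizer of (1.1). Thus $\mu(F)=\mu(G)=1$, and $0<\lambda<1$ by Theorem 3.3. We show that $\Lambda$ is bounded by an absolute constant. Subsection 4.1 does this when $\lambda\ge1/2$. Subsections 4.2 and 4.3 show that $\Lambda\to\infty$ would force $\lambda\to1$.

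The symbols $\lesssim$ and $\asymp$ hide absolute constants, independent of $n$, $\ell$ and $x$. Put

$$P(t)=\frac1{1+|t|^2},\qquad \sigma^*(y)=\int P(t-y)\,d\sigma(t).$$

We have $P\le|t|^{-2}\le K\lesssim|t|^{-2}$, $|c|\le K^{1/2}$ and $P*P\lesssim P$. Moreover, $P(t+s)\asymp P(t)$ for bounded $s$. We also use the Fejér kernel

$$\Phi(t)=\Big|\frac1n\sum_{s=0}^{n-1}z(t)^s\Big|^2=\frac{\sin^2\pi t}{\pi^2}K(t).$$

### 4.1. The case $\lambda\ge1/2$

**PROPOSITION 4.1.** *Everywhere on $\mathbb T$,*

$$\mu^*\asymp\lambda+\nu_-^*,\qquad \mu^*+\nu_+^*\asymp\Lambda,\qquad(\nu_++\nu_-)^*\asymp\Lambda-\lambda. \tag{4.1}$$

*Proof.* The function $\Phi(t)+\Phi(t-\frac12)$ belongs to $\mathcal T$. It is comparable to $P(t)$, because $\Phi\le\min(1,K)$ and $\sin^2\pi t+\cos^2\pi t=1$. Apply (2.2) to its translates. $\square$

**PROPOSITION 4.2.** *If $\lambda\ge1/2$, then $\Lambda\lesssim1$.*

*Proof.* We may assume $\Lambda\ge2$. By (1.2) and (2.5), $0<m(Z)\le2\mu(Z)\le2E$.

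The function $\tilde c=(1-\Phi)c$ is odd and belongs to $\mathcal T$. Its derivative $\tilde c'=-\Phi'c-(1-\Phi)K$ satisfies $|\tilde c'|\lesssim P$. For $|t|\le1$ this follows from $\Phi(0)=1$, $\Phi'(0)=0$ and $|\Phi''|\le4\pi^2$. For $|t|\ge1$ it follows from the formula for $\Phi$. Let $\phi_j=F'(x_j)=G'(x_j)$ and define

$$\psi(y)=\sum_j\phi_j\,\tilde c(x_j-y),\qquad S(y)=\sum_j|\phi_j|P(x_j-y),\qquad M=|\psi|+S.$$

*Step 1: estimates at the atoms.* For $y\in Y$ let $B_y=(\Lambda\|h_y\|^2\mu(|h_y|^2))^{1/2}$. Then $\mu(|h_y|^2)\le B_y$, and

$$\sum_{y\in Y}w_yB_y\le\big(\Lambda\,m(Z)\mu(Z)\big)^{1/2}\lesssim\Lambda^{1/2}E. \tag{4.2}$$

Let $y\in Y_+$, and evaluate all kernels at $\cdot-y$. We have $|f|=|h_y|K^{-1/2}$ and $|f'|\le|h_y|+|h_y'|K^{-1/2}$. Hence

$$|F'|(KP)^{1/2}\le2|h_y|\big(|h_y|+|h_y'|\big).$$

Both $P$ and $|c|\Phi$ are $\lesssim(KP)^{1/2}$. The Cauchy–Schwarz inequality and (1.2) therefore give $S(y)+\mu(|F'c\Phi|)\lesssim B_y$. The same argument applies to $G$ when $y\in Y_-$. Together with (2.6), this yields

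$$\begin{aligned}S(y)+\big|\psi(y)+\Lambda\|h_y\|^2\big|&\lesssim B_y&&(y\in Y_+),\\ S(y)+|\psi(y)|&\lesssim B_y&&(y\in Y_-).\end{aligned} \tag{4.3}$$

Put $\omega=\nu_++\nu_-$. Since $\psi\in\mathcal T$ has mean zero, (2.2) gives $\omega(\psi)=0$. Summing (4.3) with weights $w_y$ and using (4.2), we find $\Lambda m(Z_+)\lesssim\Lambda^{1/2}E$. Consequently

$$E_+\le m(Z_+)\lesssim\Lambda^{-1/2}E,\qquad \omega(M)\lesssim\Lambda^{1/2}E. \tag{4.4}$$

*Step 2: estimates on separated sets.* By (4.1), $\omega^*\asymp\Lambda$. Each unit arc thus has $\omega$-mass $\lesssim\Lambda$, and the points with $|t-y|>L$ contribute $\lesssim\Lambda/L$ to $\omega^*(y)$. Hence there is an absolute $L$ such that every set $\{t:|t-y|\le L\}$ has $\omega$-mass $\gtrsim\Lambda$.

For $t$ in this set we have $M(y)\lesssim M(t)$, because $|\tilde c'|\lesssim P$. So

$$M(y)\lesssim\Lambda^{-1}\int_{|t-y|\le L}M\,d\omega.$$

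If the points of a set $Y'$ are separated by an absolute constant, then (4.4) gives

$$\sum_{y\in Y'}M(y)\lesssim\Lambda^{-1/2}E. \tag{4.5}$$

*Step 3: the atoms of $\nu_-$.* Let

$$Y'=\{y\in Y_-:\ \mu(|h_y|^2)\le\tfrac98|h_y(y)|^2\}.$$

Fix $y\in Y'$ and put $\gamma=|h_y(y)|^2>0$. Since $\lambda\|h_y\|^2\ge\gamma/2$, equations (2.8) and (2.6) give

$$w_y\le1,\qquad\|h_y\|^2\le\tfrac94\gamma,\qquad\tfrac12\gamma\le\mu\big(G'c(\cdot-y)\big)\le\tfrac74\gamma. \tag{4.6}$$

In particular, $H=|h_y|^2$ satisfies $|H'|\le9\pi\gamma$ by (1.2). Also

$$G'(y+t)c(t)=2H(y+t)\cos^2\frac{\pi t}n+H'(y+t)\frac n{2\pi}\sin\frac{2\pi t}n.$$

Hence there is an absolute $\eta>0$ such that $H(y+t)>0$ and $G'(y+t)c(t)\ge\frac{15}8\gamma$ for $|t|\le\eta$. As $H$ vanishes on $Y_-\setminus\{y\}$, the set $Y'$ is $\eta$-separated.

Consider the sum $\sum_{|x_j-y|>\eta}\phi_jc(x_j-y)$. By (4.6), it is at least $\gamma/2$ if no node lies within $\eta$ of $y$, and at most $-\gamma/8$ otherwise. Since $|c\,1_{\{|t|>\eta\}}-\tilde c|\lesssim P$, its absolute value is $\lesssim M(y)$. Thus $w_y|h_y(y)|^2\lesssim M(y)$ for all $y\in Y'$.

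The atoms in $Y_-\setminus Y'$ contribute at most $\frac89\mu(Z)\le\frac89E$ to $E$. By (4.4) and (4.5), all other atoms contribute $\lesssim\Lambda^{-1/2}E$. Therefore $E/9\lesssim\Lambda^{-1/2}E$, which proves the proposition. $\square$

### 4.2. A node near which $F$ is small

We now need estimates that stay uniform as $\lambda\to0$. Define the leverage scores

$$\tau_j=\max\{|p(x_j)|^2:\ p\in\mathcal P\text{ scalar},\ \mu(|p|^2)=1\}.$$

They are the diagonal entries of the projection $VA^{-1}V^*$, so $\tau_j\le1$ and $\sum_j\tau_j=n$. We estimate them through the trace of a compressed multiplication operator, a device familiar from orthogonal polynomials [11].

Elements of $\mathcal P$ are entire functions of $t$. By Parseval's identity,

$$e^{-2\pi}\|p\|\le\|p(\cdot+i)\|\le\|p\|\qquad(p\in\mathcal P).$$

With $r=e^{-2\pi/n}$ we have $|z(t)-z(y+i)|^2=(1-r)^2+4r\sin^2(\pi(t-y)/n)$. Hence

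$$|z(t)-z(y+i)|^{-2}\asymp n^2P(t-y). \tag{4.7}$$

**PROPOSITION 4.3.** *We have*

$$\lambda\sum_j\tau_j\int_{\mathbb T}|g(y+i)|^2P(y-x_j)\,dy\lesssim1.$$

*Proof.* Fix $y$ and let $a=z(y+i)$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the scalar polynomials in $\mathcal P$. The operator $Wp=\Pi(p/(z-a))$ on this space has trace

$$T(y)=\sum_j\frac{\tau_j}{z(x_j)-a}.$$

We can write

$$Wp=\frac{p-p(y+i)}{z-a}+p(y+i)\,W1.$$

The first term lowers the degree and has trace zero, so $T(y)=(W1)(y+i)$. Apply this decomposition to the components of $g$ and evaluate at $y+i$. This gives

$$T(y)g(y+i)=(Wg)(y+i)-\frac n{2\pi ia}\,g'(y+i).$$

Since $|a|<1$, (1.2) and (4.7) give

$$|(Wg)(y+i)|^2\le\|Wg\|^2\le\lambda^{-1}\mu\big(G/|z-a|^2\big)\lesssim n^2\lambda^{-1}(G\mu)^*(y).$$

As $\mu(G)=1$ and $\|g\|^2=1/\lambda$, it follows that

$$\int_{\mathbb T}|T(y)g(y+i)|^2\,dy\lesssim n^2/\lambda.$$

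Finally,

$$\sum_j\tau_j\frac{1-|a|^2}{|z(x_j)-a|^2}=n+2\operatorname{Re}\big(aT(y)\big).$$

By (4.7), this implies $\sum_j\tau_jP(y-x_j)\lesssim1+|T(y)|^2/n^2$. Multiply by $\lambda|g(y+i)|^2$ and integrate. $\square$

**PROPOSITION 4.4.** *There is an absolute $\rho>0$ with the following property. If $\Lambda$ exceeds a suitable absolute constant, then some node $u$ satisfies $G(u)>0$ and*

$$\mu^*(u)\lesssim1,\qquad(F\mu)^*(u)\lesssim\frac{G(u)}\Lambda,\qquad\nu_-\{t:|t-u|\le r\}\lesssim r^2\quad(0<r\le\rho). \tag{4.8}$$

*Proof. Step 1: divided differences.* Write $G_j=G(x_j)$ and define

$$q_{j,s}(t)=\frac{g(t)-g(x_j)z(t-x_j)^s}{\zeta(t)-\zeta(x_j)}\in\mathcal P,\qquad R_j=\frac1n\sum_{s=0}^{n-1}|q_{j,s}|^2.$$

With kernels evaluated at $\cdot-x_j$, expanding the squares gives $R_j\ge K\big(G+G_j-2\sqrt{GG_j\Phi}\big)$. Hence

$$R_j\ge K\big(\sqrt G-\sqrt{G_j}\big)^2,\qquad R_j\ge G_j(1-\Phi)K\gtrsim G_jP. \tag{4.9}$$

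The last inequality uses $\Phi(t)\le\frac12$ for $|t|\ge\frac12$, and

$$1-\Phi(t)=\frac2{n^2}\sum_{k,s=0}^{n-1}\sin^2\frac{\pi(k-s)t}n\ge|t|^2\qquad(|t|\le\tfrac12).$$

Since $g$ vanishes on $Y_-$, we have $\nu_-(R_j)=Z_-(x_j)$. This also holds when $x_j\in Y_-$, for then $R_j=|h_{x_j}|^2$. By (2.2),

$$\mu(R_j)=Z_-(x_j)+\lambda m(R_j), \tag{4.10}$$

$$\sum_jR_j(x_j)=\frac1n\sum_{s=0}^{n-1}\mu\big(|g'-2\pi isg/n|^2\big)\ge\nu_-(|g'|^2)=E_-. \tag{4.11}$$

Put $\varepsilon_j=\lambda\tau_jm(R_j)$. Estimating $\|q_{j,s}\|$ on the line $\operatorname{Im}t=1$ and using (4.7), we get

$$m(R_j)\lesssim\int_{\mathbb T}\big(|g(y+i)|^2+G_j\big)P(y-x_j)\,dy.$$

Proposition 4.3 and $\lambda<1$ now give $\sum_j\varepsilon_j\lesssim1$.

*Step 2: use of (2.5).* By (4.10), $R_j(x_j)\le\tau_j\mu(R_j)=\tau_jZ_-(x_j)+\varepsilon_j$. Thus

$$d_j:=Z_-(x_j)-R_j(x_j)+\varepsilon_j\ge(1-\tau_j)Z_-(x_j)\ge0.$$

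Moreover $E_+\le\Lambda\|f'\|^2\le4\pi^2$. Hence (2.5) and (4.11) give

$$\mu(Z_+)+\sum_jd_j\le E_++\sum_j\varepsilon_j\lesssim1. \tag{4.12}$$

Choose an absolute $C_1\ge1$ with $\sum_j(2d_j+\varepsilon_j)\le C_1/2$, and let

$$J=\{j:\ G_j>0,\ 2d_j+\varepsilon_j\le C_1G_j\}.$$

Then $\sum_{j\in J}G_j\ge1/2$. Every $j\in J$ satisfies one of

$$\text{(a)}\ \ \nu_-[x_j]\le C_1,\qquad\qquad\text{(b)}\ \ \sum_{k\ne j}R_j(x_k)\le C_1G_j.$$

Indeed, if $\tau_j\le1/2$, then $G_j\nu_-[x_j]=Z_-(x_j)\le2d_j$. If $\tau_j>1/2$, then by (4.10) the sum in (b) equals $d_j+\lambda(1-\tau_j)m(R_j)$, which is at most $d_j+\varepsilon_j$.

In both cases $\mu^*(x_j)\lesssim1$, by (4.1) in case (a) and by (4.9) in case (b).

*Step 3: choice of the node.* It follows that a unit arc contains $x_j$ for only boundedly many $j\in J$. For large $\Lambda$, (4.1) also gives $\nu_+^*(x_j)\gtrsim\Lambda$ for $j\in J$. Therefore

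$$\sum_{j\in J}P(t-x_j)\lesssim\frac1\Lambda\sum_{j\in J}P(t-x_j)\nu_+^*(x_j)\lesssim\frac1\Lambda(P*P*\nu_+)(t)\lesssim\frac{\nu_+^*(t)}\Lambda.$$

Integrate against $F\mu$, and use $F\nu_+^*\le Z_+$ and (4.12). This gives $\sum_{j\in J}(F\mu)^*(x_j)\lesssim1/\Lambda$. Hence some $u=x_j$ with $j\in J$ satisfies the first two bounds in (4.8).

In case (a) the third bound is immediate. In case (b), put $\rho=1/(4\sqrt{C_1})$. By (4.9), every node $v$ with $|v-u|\le2\rho$ has $G(v)\ge G(u)/4$. Since $F(v)\lesssim(F\mu)^*(u)$, it also has $Q(v)\le-G(u)/8$ when $\Lambda$ is large.

Suppose that $y\in Y_-$ and $|y-u|\le\rho$. Then $y$ is not a node, since $G(y)=0$, and (2.3) gives $(Q\mu)[y]\ge0$. But the nodes within $2\rho$ of $u$ contribute at most $-G(u)/(8\rho^2)$ to $(Q\mu)[y]$. The other nodes contribute at most an absolute multiple of $(F\mu)^*(u)\lesssim G(u)/\Lambda$. For large $\Lambda$ this is a contradiction, so $\nu_-$ has no mass within $\rho$ of $u$. $\square$

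### 4.3. Passage to the limit

**PROPOSITION 4.5.** *Along any sequence of nonglobal local minimizers of (1.1) with $\Lambda\to\infty$, where $n$ and $\ell$ may vary, we have $\lambda\to1$.*

*Proof.* Pass to a subsequence with $\lambda\to\lambda_\infty\in[0,1]$. Translate the nodes so that $u=0$ in Proposition 4.4, and regard all measures as $n$-periodic measures on $\mathbb R$. We have

$$K(t)=\sum_{k\in\mathbb Z}\frac1{(t+kn)^2},\qquad P(t)\asymp\sum_{k\in\mathbb Z}\frac1{1+(t+kn)^2}.$$

Thus $\sigma[y]=\int_{\mathbb R}(t-y)^{-2}d\sigma(t)$, and by (4.1) and (4.8),

$$\int_{\mathbb R}\frac{d(\mu+\nu_-)(t)}{1+t^2}\lesssim1. \tag{4.13}$$

After a further extraction, $\mu\to\mu_\infty$ and $\nu_-\to\nu_\infty$ vaguely. The measure $\mu_\infty$ is integer valued and has a discrete support $X$ containing $0$. By (4.8), $\nu_\infty(\{0\})=0$.

Let $I$ be a compact interval disjoint from $X$. Eventually all nodes stay a fixed distance away from $I$. For $y\in I$ we then have

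$$(F\mu)[y]\le C_IG(0)/\Lambda,\qquad(G\mu)[y]\ge G(0)/y^2,$$

so eventually $(Q\mu)[y]<0$ on $I$. By (2.3),

$$G(y)\mu[y]=F(y)\mu[y]+Z(y)-(Q\mu)[y]>Z_-(y).$$

Hence $G(y)>0$ and $\nu_-[y]<\mu[y]$ on $I$. In particular, $\nu_\infty$ is supported on $X$.

Now let $v\in X$, and let $y\ne v$ be close to $v$. By (4.13),

$$\frac{\nu_\infty(\{v\})}{(v-y)^2}\le\liminf\nu_-[y]\le\limsup\mu[y]\le\frac{\mu_\infty(\{v\})}{(v-y)^2}+C_v,$$

with $C_v$ independent of $y$. Letting $y\to v$ gives $\nu_\infty\le\mu_\infty$. Therefore $\mu_\infty-\nu_\infty\ge\delta_0$.

Take $\chi\in C_c^\infty(-\frac12,\frac12)$ and put $\varphi(t)=\int\chi(\xi)e^{2\pi i\xi t}d\xi$. The $n$-periodization of $|\varphi|^2$ lies in $\mathcal T$, so (2.2) gives

$$\int_{\mathbb R}|\varphi|^2\,d(\mu-\nu_-)=\lambda\int|\chi|^2.$$

The rapid decay of $\varphi$ and (4.13) allow us to pass to the limit. We obtain

$$\Big|\int\chi\Big|^2=|\varphi(0)|^2\le\lambda_\infty\int|\chi|^2.$$

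Letting $\chi$ tend to the indicator function of $(-\frac12,\frac12)$ gives $\lambda_\infty\ge1$. $\square$

**THEOREM 4.6.** *There is an absolute constant $C_0$ such that, for all $n\ge2$ and $\ell\ge C_0n$, every local minimizer $x$ of (1.1) satisfies $\kappa(A(x))=1$.*

*Proof.* Otherwise there is a sequence of nonglobal local minimizers with $\Lambda\ge\ell/n\to\infty$. By Proposition 4.5, eventually $\lambda\ge1/2$. This contradicts Proposition 4.2. $\square$

**Remark 4.1.** Local minimality was used only to obtain $\lambda>0$ and Proposition 2.1. Thus, for $\ell\ge C_0n$ and every $x$ with $1<\kappa(A(x))<\infty$, one of the curves in the proof of that proposition decreases $\kappa$ at a strictly negative rate in $s$. Finding its coefficients $(a,b)$ is a convex problem.

**Remark 4.2.** We have not decided whether (1.1) has nonglobal local minimizers for $n\le\ell<C_0n$. The results also do not cover the Chebyshev basis or the two-dimensional sphere. In those settings the positive measures in (2.2) need not exist on the set where the nodes move.

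## 5. Examples

The first example shows that stationarity alone is not enough.

**EXAMPLE 5.1.** Let $\ell>n$. Place $\ell-n+1$ nodes at $0$ and one node at each of $1,\dots,n-1$. The Lagrange polynomials of the integer points form an orthonormal eigenbasis of $A(x)$, with eigenvalues $N_u$. Their squared moduli $\Phi(\cdot-u)$ have zero derivative at every node. By the formula for the generalized gradient [2, Proposition 2.5], $x$ is Clarke stationary, although $\kappa(A(x))=\ell-n+1$. Since $\lambda=1$, Theorem 3.3 shows that $x$ is not a local minimizer.

The second example shows that the answer to our question depends on the basis.

**EXAMPLE 5.2.** Let $A(x)$ now be the Gram matrix of $1,t,t^2$ at nodes $x\in[-1,1]^\ell$. For an integer $1\le r<\ell/2$, let $\bar x$ have $r$ nodes at each of $\pm1$ and the remaining nodes at $0$. With $p=2r/\ell$,

$$\frac1\ell A(\bar x)=\begin{pmatrix}1&0&p\\0&p&0\\p&0&p\end{pmatrix}.$$

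Let $s\in(0,1)$ solve $ps^2+(1-p)s=p$. The eigenvalues of this matrix are

$$\theta_+=p(1+s)/s\ >\ p\ >\ \theta_-=p(1-s).$$

The extreme ones have eigenpolynomials $f=1+st^2$ and $g=s-t^2$, whose coefficient vectors have equal length. The even polynomial $Q=f^2/\theta_+-g^2/\theta_-$ satisfies

$$\sum_jQ(\bar x_j)=0,\qquad Q''(0)=4s\Big(\frac1{\theta_+}+\frac1{\theta_-}\Big)>0,\qquad Q'(1)=\frac{4(s^2-1)}p<0.$$

Thus $0$ and $\pm1$ are strict local minimizers of $Q$ on $[-1,1]$. For feasible $x\ne\bar x$ near $\bar x$ we have $\sum_jQ(x_j)>0$, and hence

$$\kappa(A(x))\ge\frac{\sum_jf(x_j)^2}{\sum_jg(x_j)^2}>\frac{\theta_+}{\theta_-}=\kappa(A(\bar x))=\frac{1+s}{s(1-s)}.$$

So each of the $\lfloor(\ell-1)/2\rfloor$ choices of $r$ gives a strict local minimizer. Different $r$ give different $s$, so at most two of these minimizers share a value, and at most two are global. For $r=1$ the value is at least $\ell/2$, whereas for $r/\ell\to1/6$ it tends to $3+2\sqrt2$. For this basis, therefore, both the number of nonglobal local minimizers and the ratio of the worst local minimum to the global minimum grow without bound as $\ell\to\infty$.

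## REFERENCES

[1] J. J. Benedetto and M. Fickus, *Finite normalized tight frames*, Adv. Comput. Math., 18 (2003), pp. 357–385.

[2] X. Chen, R. S. Womersley and J. J. Ye, *Minimizing the condition number of a Gram matrix*, SIAM J. Optim., 21 (2011), pp. 127–148.

[3] F. J. Dyson, *A Brownian-motion model for the eigenvalues of a random matrix*, J. Math. Phys., 3 (1962), pp. 1191–1198.

[4] A. Gossard, F. de Gournay and P. Weiss, *Spurious minimizers in non uniform Fourier sampling optimization*, arXiv:2207.10323, 2022.

[5] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, Berkeley, 1958.

[6] P. Maréchal and J. J. Ye, *Optimizing condition numbers*, SIAM J. Optim., 20 (2009), pp. 935–947.

[7] P. G. Massey, N. B. Rios and D. Stojanoff, *Frame completions with prescribed norms: local minimizers and applications*, arXiv:1610.02378, 2016.

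[8] D. G. Mixon, T. Needham, C. Shonkwiler and S. Villar, *Three proofs of the Benedetto–Fickus theorem*, arXiv:2112.02916, 2021.

[9] M. L. Overton, *Large-scale optimization of eigenvalues*, SIAM J. Optim., 2 (1992), pp. 88–120.

[10] J. Shi, K.-C. Toh, X. T. Tong and W. K. Wong, *Gradient flow for finding E-optimal designs*, arXiv:2601.14147, 2026.

[11] B. Simon, *Weak convergence of CD kernels and applications*, Duke Math. J., 146 (2009), pp. 305–330.

[12] J. J. Ye and J. Zhou, *Minimizing the condition number to construct design points for polynomial regression models*, SIAM J. Optim., 23 (2013), pp. 666–686.
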